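\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,mathrsfs,dsfont}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\filt}{\mathscr{F}}
\newcommand{\cl}{\mathscr{C}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\eall}{\mathsf{e}_{\mathrm{all}}}
\newcommand{\efb}{\mathsf{e}_{\mathrm{fb}}}
\newcommand{\eaff}{\mathsf{e}_{\mathrm{aff}}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\begin{document}
\title[Best memoryless approximation of noisy control systems with sampling]{Best memoryless approximation of linear control systems with white noise and fast periodic sampling}
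\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we ask how closely a noisy sample-and-hold control loop can be followed, path by path, by a system without memory. The loop consists of a linear plant $(A,B)$, a gain $K$ with $BK\neq0$ applied to samples taken every $\delta$ time units, and additive white noise of size $\eps$ in every coordinate. We compare it, on a fixed interval $[0,T]$, with all Markov diffusions that have the same additive noise and a time-dependent drift which is locally Lipschitz and of linear growth, with no restriction on its size. As $\delta\searrow0$, the least $L^2$ error over affine drifts is of exact order $\eps\delta$. For general drifts, the answer depends on the sign of $\tr(BK)$. If the trace is negative, the order remains $\eps\delta$. If it is nonnegative, as it is for every linear quadratic regulator, the least error is asymptotic to $\sqrt{T/12}\,|BK|_F\,\eps\delta^{3/2}$, and nonlinear feedback laws for the same plant achieve this. The dichotomy comes from a volume constraint: a memoryless drift can reproduce, to any accuracy, the multiplication of the driving Brownian motion by a matrix of determinant at least one, but not by a matrix whose determinant lies strictly between zero and one.
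\end{abstract}

\maketitle

\section{Introduction}

A digital controller reads the state of a plant at discrete times and keeps its output constant until the next reading. The resulting \textit{sampled-data system} \cite{CF95} carries a short memory, since its velocity depends on the last sample as well as on the present state. When the plant is also driven by white noise, the state is therefore not a Markov process. It is then useful to have an ordinary stochastic differential equation ({\sc sde}), driven by the same noise, whose solution stays close to the true trajectory.

Dhama and Pahlajani \cite{DP20} constructed such an {\sc sde} for the plant $\dot x=Ax+Bu$ with feedback $u=-Kx$, sampling period $\delta$ and noise of size $\eps$. Their equation keeps the noise unchanged and accounts for the sampling by an effective drift. When $\delta$ is proportional to $\eps$, they bound the expected maximal error of this Markov approximation by a multiple of $\eps^{3/2}$.

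In the present work, we ask how well the \textit{best} effective drift can do. The drift may be nonlinear and time-dependent, and may depend on $\eps$ and $\delta$ in any way. The noise term is kept as it is, and the error is measured in mean square on $[0,T]$. The least error thus quantifies the part of the effect of sampling that really requires memory.

Since the sampled system is linear and Gaussian, one might expect affine drifts to be optimal. We show that, when $BK\ne0$, their least error is of order $\eps\delta$, and that no drift improves this order if $\tr(BK)<0$. If $\tr(BK)\ge0$, however, the least error is of order $\eps\delta^{3/2}$, and we compute its leading constant. This accuracy is achieved by strong, rapidly oscillating nonlinear feedback laws for the original plant.

The trace enters for the following reason. A noise increment that arrives $h$ time units before the next sample goes uncorrected for that long. Relative to continuous feedback, it is multiplied by approximately $I+hBK$, whose determinant is approximately $1+h\tr(BK)$. We prove that a memoryless drift can imitate such a noise gain if it preserves or expands volume, but not if it contracts volume. Once the gain has been matched, there remains a ripple of size $\eps\delta^{3/2}$, proportional to the noise received since the last sample. The same volume constraint shows that an accurate approximation has no room to encode this quantity in the fine structure of its state.

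The results of \cite{DP20} have been extended to nonlinear systems with state-dependent noise \cite{DP22}, to jump noise \cite{Dha22}, to estimates uniform in time \cite{DS24}, and to random sampling times \cite{IK26}. Each of these papers bounds from above the error of one particular approximation. We know of no earlier lower bound, or optimization over the drift, for this problem. Two classical questions are related to ours. Gy\"ongy \cite{Gyo86} replaces an It\^o process by a diffusion with the same one-dimensional marginals, without comparing paths. Clark and Cameron \cite{CC80} bound pathwise errors from below when the approximation sees the noise only on a grid; our approximations see all of the noise, and lack only memory. The advantage of nonlinear laws in a linear Gaussian problem without recall is reminiscent of Witsenhausen's counterexample \cite{Wit68}.

Several ideas in the proofs come from elsewhere. Our feedback laws are built from successive rank-one corrugations, as in convex integration \cite{Gro86}; a single step is related to the enhancement of diffusion in tilted periodic potentials \cite{RVL01}. A volume condition of the same kind governs the deterministic problem of prescribing the derivative of a diffeomorphism outside a small set \cite{GGH25}. For the lower bounds, we remove the drift as in Zvonkin's method \cite{Zvo74}, although our transformation need not be invertible and obeys no uniform bounds. We then combine a weak-type singular integral estimate with positivity, a device used by Allard \cite{All86} and by De Philippis and Rindler \cite{DR16}.

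Section \ref{S:Results} formulates the problem and states Theorems \ref{T:affine}, \ref{T:main} and \ref{T:gap}. Section \ref{S:Gain} identifies the noise gain and the ripple, and Section \ref{S:Upper} constructs the feedback laws. The lower bounds occupy Sections \ref{S:Volume} and \ref{S:Memory}. Examples and open questions follow in Sections \ref{S:Example} and \ref{S:Conclusions}.

\section{Problem Statement and Results}\label{S:Results}

Fix $T>0$, $x_0\in\BR^n$ and matrices $A\in\BR^{n\times n}$, $B\in\BR^{n\times m}$, $K\in\BR^{m\times n}$. No invertibility or stability is assumed. Let $W$ be an $n$-dimensional Brownian motion with respect to a filtration $\{\filt_t\}$ satisfying the usual conditions. For $\eps>0$ and $\delta\in(0,1)$, put $\pi_\delta(t)\triangleq\delta\lfloor t/\delta\rfloor$ and let $X^{\eps,\delta}$ solve
\begin{equation}\label{E:X}
X^{\eps,\delta}_t=x_0+\int_0^t\left[AX^{\eps,\delta}_s-BKX^{\eps,\delta}_{\pi_\delta(s)}\right]ds+\eps W_t .
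\end{equation}
The model of \cite{DP20} also has measurement noise; Remark \ref{R:meas} shows that it is a special case of \eqref{E:X}.

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $|\cdot|_F$ for the Frobenius norm. For processes $U,U'$ and an interval $J\subset[0,T]$, let
\begin{equation*}
\langle U,U'\rangle_J\triangleq\BE\int_JU_t\cdot U'_t\,dt,\qquad
\|U\|_J^2\triangleq\langle U,U\rangle_J,\qquad
\|U\|\triangleq\|U\|_{[0,T]},\qquad
\|U\|_*^2\triangleq\BE\sup_{0\le t\le T}|U_t|^2 .
\end{equation*}

Call a Borel function of $(t,y)\in[0,T]\times\BR^n$ \textit{regular} if it is locally Lipschitz and of linear growth in $y$, both uniformly in $t$. Each regular $\BR^n$-valued drift $b$ defines a Markov process
\begin{equation}\label{E:Y}
Y^b_t=x_0+\int_0^tb(s,Y^b_s)\,ds+\eps W_t .
\end{equation}
We consider the infimum of $\|X^{\eps,\delta}-Y^b\|$ over three classes of drifts:
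\begin{itemize}
\item $\eall(\eps,\delta)$, over all regular $b$;
\item $\efb(\eps,\delta)$, over $b(t,y)=Ay+B\kappa(t,y)$, where $\kappa$ is a regular $\BR^m$-valued feedback law;
\item $\eaff(\eps,\delta)$, over regular $b$ that are affine in $y$.
\end{itemize}
The infima are taken for fixed $\eps$ and $\delta$, with no bound on the Lipschitz or growth constants. Clearly $\eall\le\min\{\efb,\eaff\}$. We begin with the affine class.

\begin{thm}\label{T:affine}
Suppose that $BK\ne0$. There are positive constants $c,C,\delta_0$, depending only on $A,B,K,T$, such that for all $x_0\in\BR^n$, $\eps>0$ and $0<\delta<\delta_0$,
\begin{equation*}
c\,\eps\delta\le\eaff(\eps,\delta)\le C\eps\delta .
\end{equation*}
The upper bound is achieved by an affine feedback law $\kappa$.
\end{thm}

Our main result determines when nonlinear drifts give a better order.

\begin{thm}\label{T:main}
Suppose that $BK\neq0$. The ratios $\eall(\eps,\delta)/\eps$ and $\efb(\eps,\delta)/\eps$ depend on neither $\eps$ nor $x_0$.
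\begin{enumerate}
\item[(i)] If $\tr(BK)\ge0$, then
\begin{equation*}
\lim_{\delta\searrow0}\frac{\eall(\eps,\delta)}{\eps\delta^{3/2}}
=\lim_{\delta\searrow0}\frac{\efb(\eps,\delta)}{\eps\delta^{3/2}}
=\sqrt{\frac{T}{12}}\;|BK|_F .
\end{equation*}
\item[(ii)] If $\tr(BK)<0$, there are positive constants $c,C,\delta_0$, depending only on $A,B,K,T$, such that
\begin{equation*}
c\,\eps\delta\le\eall(\eps,\delta)\le\efb(\eps,\delta)\le C\eps\delta\qquad\text{for }0<\delta<\delta_0 .
\end{equation*}
\end{enumerate}
\end{thm}

No relation between $\eps$ and $\delta$ is needed, so these results cover all three regimes of \cite{DP20}.

\begin{rmk}\label{R:meas}
In \cite{DP20}, the control is $-K(X^{\eps,\delta}_{\pi_\delta(t)}+\eps V_{\pi_\delta(t)})$, where $V$ is a Brownian motion independent of $W$. The pair $(X^{\eps,\delta},\eps V)$ then solves \eqref{E:X} in $\BR^{2n}$, with noise $(W,V)$ and matrices
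\begin{equation*}
\mathbf A=\begin{bmatrix}A&0\\0&0\end{bmatrix},\qquad
\mathbf B=\begin{bmatrix}B\\0\end{bmatrix},\qquad
\mathbf K=\begin{bmatrix}K&K\end{bmatrix}.
\end{equation*}
Here $\tr(\mathbf{BK})=\tr(BK)$ and $|\mathbf{BK}|_F^2=2|BK|_F^2$, and feedback through $\mathbf B$ leaves the second component equal to $\eps V$. Theorems \ref{T:affine} and \ref{T:main} therefore hold for that model and for laws $\kappa(t,Y_t,V_t)$, with $T/6$ in place of $T/12$. The approximation of \cite{DP20} for $\delta/\eps\to\mathsf c<\infty$ corresponds to the affine law $\kappa(t,y,v)=-K(y+\eps v)+\frac12\eps\mathsf cK(A-BK)e^{t(A-BK)}x_0$.
\end{rmk}

\begin{rmk}\label{R:sup}
Since $\|\cdot\|\le\sqrt T\|\cdot\|_*$, our lower bounds give lower bounds of the same order in the norm $\|\cdot\|_*$. The proofs also give upper bounds in that norm, namely $C\eps\delta$ for affine feedback and $C\eps\delta^{3/2}\sqrt{\log(1/\delta)}$ in case (i), for small $\delta$.
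\end{rmk}

The mechanism behind Theorem \ref{T:main} can be stated without reference to sampling.

\begin{thm}\label{T:gap}
Take $\eps=1$ and $x_0=0$ in \eqref{E:Y}, and let $\sigma\in\BR^{n\times n}$. The infimum of $\|\sigma W-Y^b\|$ over all regular $b$ is zero if $\det\sigma=0$ or $\det\sigma\ge1$. It is strictly positive if $0<|\det\sigma|<1$.
\end{thm}

In one dimension, for example, solutions of $dY=b(t,Y)\,dt+dW$ come arbitrarily close to $0$ and to $2W$, but not to $W/2$.

\section{The Effective Noise Gain}\label{S:Gain}

We first remove $\eps$ and $x_0$. Let $x^\delta$ solve \eqref{E:X} with $\eps=0$, and let $X$ solve it with $\eps=1$, $x_0=0$. By linearity, $X^{\eps,\delta}=x^\delta+\eps X$. The process $(Y^b-x^\delta)/\eps$ starts at zero, has noise $W$, and has drift
\begin{equation*}
b'(t,y)=\eps^{-1}\left[b(t,x^\delta(t)+\eps y)-Ax^\delta(t)+BKx^\delta(\pi_\delta(t))\right].
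\end{equation*}
The map $b\mapsto b'$ is a bijection of each of our three classes. This proves the first assertion of Theorem \ref{T:main}, and \textit{from now on we take $\eps=1$ and $x_0=0$}. The positive constants $c,C$ may change from line to line, but do not depend on $\delta$ in estimates involving $\delta$.

Set $G\triangleq BK$, $F\triangleq A-G$, and
\begin{equation*}
a(t)\triangleq t-\pi_\delta(t),\qquad h(t)\triangleq\delta-a(t),\qquad
\Delta_t\triangleq W_t-W_{\pi_\delta(t)},\qquad R_t\triangleq h(t)G\Delta_t .
\end{equation*}
The process $R$ is the ripple mentioned in the introduction.

It will be convenient to write the noise gain as a product of rank-one perturbations of the identity. Let $e_1,\dots,e_n$ be an orthonormal eigenbasis of $G+G^\top$, let $v_1,\dots,v_{2^n}$ be the vectors $\pm e_1\pm\dots\pm e_n$, and put $u_j\triangleq2^{-n}Gv_j$. Since $\sum_jv_jv_j^\top=2^nI$ and $v_j\cdot Gv_j=\tr G$, we have
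\begin{equation}\label{E:rankone}
u_j\in\ran B,\qquad\sum_ju_jv_j^\top=G,\qquad u_j\cdot v_j=2^{-n}\tr G .
\end{equation}
Define
\begin{equation}\label{E:sigma}
\sigma_\delta(t)\triangleq\prod_{j=1}^{2^n}\left(I+h(t)u_jv_j^\top\right)=I+h(t)G+O(\delta^2),\qquad
F_\delta(t)\triangleq(I+a(t)G)F,
\end{equation}
and let $Z$ solve
\begin{equation}\label{E:Z}
dZ_t=F_\delta(t)Z_t\,dt+\sigma_\delta(t)\,dW_t,\qquad Z_0=0 .
\end{equation}
The drift of $Z$ is of feedback form, since $F_\delta(t)=A+B(a(t)KF-K)$.

\begin{pro}\label{P:ripple}
We have $\|X-Z+R\|_*\le C\delta^2$. For every interval $J\subset[0,T]$, of length $|J|$,
\begin{equation}\label{E:Rnorm}
\|R\|_J^2=\tfrac1{12}|J|\,|G|_F^2\,\delta^3+O(\delta^4).
\end{equation}
In particular, $\|X-Z\|\le C\delta^{3/2}$.
\end{pro}

\begin{proof}
Here $O(\cdot)$ refers to the norm of $L^2(\BP)$, uniformly in $t\le T$. Gronwall's inequality gives $\|X\|_*\le C$, and hence $X_t-X_{\pi_\delta(t)}=\Delta_t+O(\delta)$. Therefore
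\begin{align*}
X_t-X_{\pi_\delta(t)}&=\Delta_t+a(t)FX_{\pi_\delta(t)}+A\int_{\pi_\delta(t)}^t\left(X_s-X_{\pi_\delta(s)}\right)ds\\
&=\Delta_t+a(t)F(X_t-\Delta_t)+A\int_{\pi_\delta(t)}^t\Delta_s\,ds+O(\delta^2).
\end{align*}
The process $R$ is continuous, also at the sampling times, and $dR_t=h(t)G\,dW_t-G\Delta_t\,dt$. Adding this to $dX_t=[FX_t+G(X_t-X_{\pi_\delta(t)})]\,dt+dW_t$ gives
\begin{equation}\label{E:XR}
d(X+R)_t=\left[F_\delta(t)(X+R)_t+\Xi_t+O(\delta^2)\right]dt+(I+h(t)G)\,dW_t,
\end{equation}
where
\begin{equation*}
\Xi_t\triangleq-F_\delta(t)R_t-a(t)GF\Delta_t+GA\int_{\pi_\delta(t)}^t\Delta_s\,ds=O(\delta^{3/2}).
\end{equation*}
The integrals of $\Xi$ over different sampling intervals are independent and centered. We apply Doob's inequality at the sampling times, and bound the square of the contribution of the last, incomplete interval by a sum over all intervals. This yields
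\begin{equation*}
\BE\sup_{t\le T}\Big|\int_0^t\Xi_s\,ds\Big|^2\le C\sum_{0\le k\le T/\delta}\BE\Big(\int_{k\delta}^{(k+1)\delta}|\Xi_s|\,ds\Big)^2\le C\delta^4 .
\end{equation*}
Subtracting \eqref{E:Z} from \eqref{E:XR}, we obtain the first claim from \eqref{E:sigma} and the inequalities of Doob and Gronwall. Finally, $\BE|R_t|^2=|G|_F^2\,a(t)h(t)^2$, and $\int_0^1s(1-s)^2\,ds=1/12$ gives \eqref{E:Rnorm}.
\end{proof}

\section{Construction of Memoryless Feedback Laws}\label{S:Upper}

The process $Z$ is not of the form \eqref{E:Y}, because its noise is $\sigma_\delta\,dW$. In this section, we show that feedback can make up the difference when $\tr G\ge0$. For a bounded Borel function $\Sigma:[0,T]\to\BR^{n\times n}$, let $\cl(\Sigma)$ be the closure, in the norm $\|\cdot\|_*$, of the set of solutions of
\begin{equation}\label{E:class}
dY_t=\left[AY_t+B\kappa(t,Y_t)\right]dt+\Sigma(t)\,dW_t,\qquad Y_0=0,\qquad\kappa\text{ regular}.
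\end{equation}
The key statement is the following proposition, which we prove after two lemmas. All three hold for any pair $(A,B)$. The choice $A=0$, $B=I$ gives the class of all regular drifts.

\begin{pro}\label{P:corrugation}
Let $u\in\ran B$ and $v\in\BR^n$ satisfy $u\cdot v\ge0$, and let $\alpha:[0,T]\to[0,\infty)$ be bounded and Borel. Then $\cl\big((I+\alpha uv^\top)\Sigma\big)\subset\cl(\Sigma)$.
\end{pro}

\begin{lem}\label{L:smooth}
The solutions of \eqref{E:class} with $\kappa\in C_c^\infty(\BR\times\BR^n;\BR^m)$ are dense in $\cl(\Sigma)$.
\end{lem}

\begin{proof}
Multiply a regular $\kappa$ by a smooth, compactly supported cutoff with values in $[0,1]$ that equals one on $\{|y|\le k\}$. The solution is unchanged until it leaves this ball, and the fourth moment of its supremum is bounded uniformly in $k$. The solutions thus converge in $\|\cdot\|_*$ as $k\to\infty$. We may therefore assume that $\kappa$ has compact support and is globally Lipschitz in $y$. Extend it by zero in $t$ and mollify in $(t,y)$. The mollifications $\kappa_l$ have the same Lipschitz bound, and $\int_0^T\sup_y|\kappa_l-\kappa|\,dt\to0$. Gronwall's inequality completes the proof.
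\end{proof}

\begin{lem}\label{L:wave}
Proposition \ref{P:corrugation} holds if $\lambda\triangleq u\cdot v>0$ and $\alpha=\ind_J$, where $J\subset(0,T)$ is an open interval.
\end{lem}

\begin{proof}
By Lemma \ref{L:smooth}, it suffices to show that $U\in\cl(\Sigma)$, where
\begin{equation*}
dU_t=[AU_t+B\kappa(t,U_t)]\,dt+(I+\ind_J(t)uv^\top)\Sigma(t)\,dW_t,\qquad U_0=0,\qquad\kappa\in C_c^\infty .
\end{equation*}

\textit{Step 1: a travelling sawtooth.} Fix a small $\theta>0$. Let $\beta\ge0$ be a smooth $1$-periodic function of mean one, supported in $[0,\theta]+\mathbb Z$, and put
\begin{equation*}
\chi(r)\triangleq\frac1{1+\lambda}\int_0^r(\beta(s)-1)\,ds .
\end{equation*}
Then $\chi$ is $1$-periodic, $|\chi|\le1$, and $\chi'\ge-1/(1+\lambda)$, with equality where $\beta=0$. Choose $\zeta\in C_c^\infty(J;[0,1])$ equal to one on $J$ outside a set of measure at most $\theta$. Define
\begin{equation*}
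w(t,r)\triangleq-\frac{\zeta(t)\chi'(r)}{1+\lambda\zeta(t)\chi'(r)} .
\end{equation*}
The denominator is at least $1/(1+\lambda)$, and $-1/\lambda<w\le1$. Moreover, $w=0$ if $t\notin J$, while $w=1$ if $\zeta(t)=1$ and $\beta(r)=0$.

For a speed $\omega>0$, to be chosen later, set
\begin{equation*}
r(t,z)\triangleq\theta^{-1}v\cdot z-\omega t,\qquad\phi_t(z)\triangleq z+\theta\,\zeta(t)\,\chi(r(t,z))\,u .
\end{equation*}
The map $\phi_t$ sends each line parallel to $u$ onto itself, with slope $1+\lambda\zeta\chi'\ge1/(1+\lambda)$. It is thus a bijection, and direct multiplication shows that
\begin{equation}\label{E:phi}
\nabla\phi_t=I+\zeta\chi'\,uv^\top,\qquad(\nabla\phi_t)^{-1}=I+w\,uv^\top,\qquad|\phi_t(z)-z|\le\theta|u| .
\end{equation}
In particular, $\phi_t$ is a diffeomorphism whose inverse is Lipschitz, uniformly in $t$.

\textit{Step 2: the feedback law.} Let $\tilde U$ solve the following equation, which has Lipschitz coefficients:
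\begin{equation*}
d\tilde U_t=\left[A\phi_t(\tilde U_t)+B\kappa(t,\tilde U_t)\right]dt+\left(I+w(t,\Theta_t)uv^\top\right)\Sigma(t)\,dW_t,\qquad
\Theta_t\triangleq r(t,\tilde U_t),\qquad\tilde U_0=0 .
\end{equation*}
Put $Y_t\triangleq\phi_t(\tilde U_t)$, so that $Y_0=0$. By It\^o's formula and \eqref{E:phi},
\begin{equation*}
dY_t=\left[AY_t+B\kappa(t,\tilde U_t)+g(t,\tilde U_t)\,u\right]dt+\Sigma(t)\,dW_t,
\end{equation*}
where
\begin{equation*}
g=\theta\zeta'\chi-\theta\omega\zeta\chi'+\zeta\chi'\,v\cdot(A\phi_t+B\kappa)+\frac1{2\theta}\zeta\chi''(1+\lambda w)^2|\Sigma^\top v|^2
\end{equation*}
is regular. Since $u\in\ran B$ and $\tilde U_t=\phi_t^{-1}(Y_t)$, the process $Y$ solves \eqref{E:class} for some regular feedback law.

\textit{Step 3: averaging.} Choose a smooth $1$-periodic $f\ge0$, with mean $\bar f\le2\theta$, such that $f\ge1$ on the support of $\beta$. Let $P$ be a periodic primitive of $f-\bar f$. It\^o's formula gives
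\begin{equation*}
\omega\int_0^T\left(f(\Theta_t)-\bar f\right)dt=P(\Theta_0)-P(\Theta_T)+\frac1\theta\int_0^TP'(\Theta_t)\,v\cdot d\tilde U_t+\frac12\int_0^TP''(\Theta_t)\,d\langle\Theta\rangle_t .
\end{equation*}
The growth bounds on the coefficients of $\tilde U$ do not involve $\omega$. For fixed $\theta$, the expectation of the right-hand side is therefore bounded uniformly in $\omega$. Choose $\omega$ so large that $\BE\int_0^Tf(\Theta_t)\,dt\le3T\theta$. The properties of $w$ then give
\begin{equation*}
\BE\int_0^T\left(w(t,\Theta_t)-\ind_J(t)\right)^2dt\le(1+1/\lambda)^2(1+3T)\,\theta .
\end{equation*}
By the inequalities of Doob and Gronwall, $\|\tilde U-U\|_*\le C\sqrt\theta$, where $C$ depends on neither $\theta$ nor $\omega$. As $\|Y-\tilde U\|_*\le\theta|u|$, the claim follows on letting $\theta\searrow0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:corrugation}]
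We may assume that $u\ne0$. Suppose first that $u\cdot v>0$ and $\alpha=\sum_i\alpha_i\ind_{J_i}$, with finitely many disjoint open intervals $J_i$ and $\alpha_i>0$. Then $I+\alpha uv^\top=\prod_i(I+\ind_{J_i}(\alpha_iu)v^\top)$, and we apply Lemma \ref{L:wave} once for each factor.

In general, Lemma \ref{L:smooth} lets us consider only solutions with $\kappa\in C_c^\infty$. Such a solution depends continuously, in $\|\cdot\|_*$, on its diffusion matrix in $L^2[0,T]$. Approximate $v$ by $v+u/l$, $l\to\infty$, and $\alpha$ by nonnegative step functions. Since $\cl(\Sigma)$ is closed, the result follows.
\end{proof}

We can now prove all the upper bounds. The solution of $dY_t=F_\delta(t)Y_t\,dt+dW_t$, $Y_0=0$, comes from a linear feedback law, and $\|Y-Z\|_*\le C\delta$ by \eqref{E:sigma}. Proposition \ref{P:ripple} thus gives
\begin{equation}\label{E:upper1}
\max\{\eaff(1,\delta),\efb(1,\delta)\}\le C\delta .
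\end{equation}
If $\tr G\ge0$, then by \eqref{E:rankone} we may apply Proposition \ref{P:corrugation} to each factor of $\sigma_\delta$. It follows that $Z\in\cl(\sigma_\delta)\subset\cl(I)$, and so
\begin{equation}\label{E:upper2}
\efb(1,\delta)\le\|X-Z\|\le\sqrt{T/12}\,|G|_F\,\delta^{3/2}+C\delta^2\qquad\text{if }\tr G\ge0 .
\end{equation}
The upper bounds in Remark \ref{R:sup} follow in the same way, because the modulus of continuity of Brownian motion gives $\|R\|_*\le C\delta^{3/2}\sqrt{\log(1/\delta)}$ for small $\delta$.

\section{Lower Bounds: the Volume Constraint}\label{S:Volume}

Here, we prove Theorem \ref{T:affine}, Theorem \ref{T:main}(ii) and Theorem \ref{T:gap}. We first turn an arbitrary approximation into a martingale, and state the central estimate, Proposition \ref{P:volume}. Two lemmas on the law of this martingale then lead to the proof of the proposition, and the theorems follow.

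We work in a slightly more general setting. Let $\Phi,\sigma:[0,T]\to\BR^{n\times n}$ satisfy $|\Phi^{\pm1}|,|\sigma^{\pm1}|\le L$. Assume that $\Phi$ is continuous, and that $[0,T]$ is a finite union of intervals on each of which $\sigma$ is continuous. Put
\begin{equation*}
\Gamma\triangleq\Phi^{-1}\sigma,\qquad N_t\triangleq\int_0^t\Gamma(s)\,dW_s,\qquad Z_t\triangleq\Phi(t)N_t .
\end{equation*}
The process \eqref{E:Z} has this form, with $\sigma=\sigma_\delta$, $\dot\Phi=F_\delta\Phi$ and $\Phi(0)=I$; for small $\delta$, the bound $L$ can be chosen independently of $\delta$.

Fix a window $\Lambda\triangleq[T_0,T_1]$ with $0<T_0<T_1<T$, and let $Q_\rho\triangleq\Lambda\times\{|z|\le\rho\}$. Let $Y=Y^b$, where $b$ is either in $C_c^\infty$ or regular and affine. By Lemma \ref{L:smooth}, these drifts suffice for all our lower bounds. Suppose that
\begin{equation*}
\|Y-Z\|\le\eta,\qquad0<\eta\le1 .
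\end{equation*}
In this setting, constants depend only on $n,L,T,\Lambda$, and on $\rho$ where indicated. \textit{They never depend on $b$.} Note that $\Cov(N_t)\ge cI$ for $t\in\Lambda$.

Choose $t_*\in(T_1,T]$ with $\BE|Y_{t_*}-Z_{t_*}|^2\le\eta^2/(T-T_1)$. Writing $Y^{t,y}$ for the solution started from $y$ at time $t$, define for $t\le t_*$
\begin{equation*}
\psi(t,y)\triangleq\Phi(t_*)^{-1}\left(\BE Y^{t,y}_{t_*}-\BE Y_{t_*}\right),\qquad M_t\triangleq\psi(t,Y_t),\qquad H_t\triangleq\nabla\psi(t,Y_t).
\end{equation*}
The functions $\psi$ and $\nabla\psi$ are continuous, $\nabla\psi$ is bounded (with a bound depending on $b$), and $M_t=\int_0^tH_s\,dW_s$. For $b\in C_c^\infty$, this follows from the backward Kolmogorov equation and It\^o's formula. For affine $b$, it follows by variation of constants, and $\psi$ is then affine in $y$.

The variable $M_{t_*}-N_{t_*}$ is $\Phi(t_*)^{-1}(Y_{t_*}-Z_{t_*})$ minus its mean. The It\^o isometry and the identity $Y-\Phi M=(Y-Z)-\Phi(M-N)$ therefore give
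\begin{equation}\label{E:MN}
\sup_{t\le T_1}\BE|M_t-N_t|^2=\BE\int_0^{T_1}|H_t-\Gamma(t)|_F^2\,dt\le C\eta^2,\qquad\|Y-\Phi M\|_\Lambda\le C\eta .
\end{equation}
Thus, along the trajectory, $\Phi\psi$ is close to the identity map while its derivative is close to $\sigma$. To measure this, put
\begin{equation}\label{E:d}
d(t,y)\triangleq|\Phi(t)^{-1}y-\psi(t,y)|+|\nabla\psi(t,y)-\Gamma(t)|,\qquad\text{so that}\qquad\BE\int_\Lambda d(t,Y_t)\,dt\le C\eta .
\end{equation}
Fix $c_0\in(0,1]$, depending only on $n$ and $L$, so small that $c\le|\det(\Phi\nabla\psi)|\le C$ wherever $d<c_0$. Let
\begin{align*}
\mathcal O_t&\triangleq\{y:d(t,y)<c_0\},\\
\mathcal D&\triangleq\{(t,z)\in\Lambda\times\BR^n:\psi(t,y)=z\text{ for at least two points }y\in\mathcal O_t\}.
\end{align*}

\begin{pro}\label{P:volume}
For each $\rho\ge1$, there are positive constants $c_\rho,C_\rho$ such that
\begin{equation*}
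\int_\Lambda\left(\frac1{|\det\sigma(t)|}-1\right)dt+c_\rho\Leb(\mathcal D\cap Q_\rho)\le C_\rho\,\eta .
\end{equation*}
\end{pro}

The proof rests on the fact that $\psi(t,\mathcal O_t)$ covers most of each ball. Closeness of $M_t$ to a Gaussian in $L^2$ would not imply this, so we use the closeness of the diffusion coefficients as well.

For $s<t$, let $p_{s,t}$ be the centered Gaussian density with covariance $\int_s^t\Gamma\Gamma^\top dr$. We need the following \textit{parabolic weak-type estimate}. If $f$ and its spatial derivatives up to order two are bounded and integrable on $[0,T]\times\BR^n$, then for all $i,j$ and all $\lambda>0$,
\begin{equation}\label{E:CZ}
\Leb\Big\{(t,z)\in[0,T]\times\BR^n:\Big|\int_0^tp_{s,t}*\partial_{ij}f(s,\cdot)(z)\,ds\Big|>\lambda\Big\}\le\frac C\lambda\|f\|_{L^1},
\end{equation}
where $C$ depends only on $n$ and $L$. This is an instance of the Calder\'on--Zygmund theorem \cite[Chapter I, \S5]{Ste93}; see \cite{ST18} for parabolic equations with coefficients that are merely measurable in time. To check the hypotheses, extend $\Gamma$ by $I$ outside $[0,T]$. The operator is bounded on $L^2$ by Plancherel's theorem and Young's inequality, since its kernel at spatial frequency $k$ is at most $|k|^2e^{-c|k|^2(t-s)}$ in absolute value. In terms of the parabolic distance $\varrho=|z-y|+|t-s|^{1/2}$, the kernel $\mathcal K=\ind_{\{s<t\}}\partial_{ij}p_{s,t}(z-y)$ satisfies $|\mathcal K|\le C\varrho^{-n-2}$, $|\nabla_y\mathcal K|\le C\varrho^{-n-3}$ and $|\partial_s\mathcal K|\le C\varrho^{-n-4}$. No derivative of $\Gamma$ enters these bounds.

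\begin{lem}\label{L:density}
Let $J\subset[0,T_1]$ be an interval with left endpoint $t_0$, and let $\xi$ be $\filt_{t_0}$-measurable with $|\xi|\le1$. For $t\ge t_0$, let $\nu_t$ be the signed measure $\BE[\xi\ind_{\{M_t\in\cdot\}}]$, and let $q_t$ be the density of its absolutely continuous part. Then, for $\lambda>0$,
\begin{equation*}
\Leb\left\{(t,z)\in J\times\BR^n:|q_t(z)-p_{t_0,t}*\nu_{t_0}(z)|>\lambda\right\}\le\frac C\lambda\,\BE\int_J|H_tH_t^\top-\Gamma(t)\Gamma(t)^\top|\,dt .
\end{equation*}
For $J=[0,T_1]$, the expectation on the right is at most $C\eta$.
\end{lem}

\begin{proof}
Let $\mathsf g_l$ be the centered Gaussian density with covariance $I/l$, and put
\begin{equation*}
f_{ij}(s,z)\triangleq\ind_J(s)\,\BE\left[\xi\,\big(H_sH_s^\top-\Gamma(s)\Gamma(s)^\top\big)_{ij}\,\mathsf g_l(z-M_s)\right].
\end{equation*}
Since $H$ is bounded, $f_{ij}$ is admissible in \eqref{E:CZ}, and $\|f_{ij}\|_{L^1}\le\BE\int_J|HH^\top-\Gamma\Gamma^\top|\,dt$ for every $l$. Apply It\^o's formula to $s\mapsto(p_{s,t}*\mathsf g_l)(z-M_s)$ on $[t_0,t]$, multiply by $\xi$, and take expectations. For $t\in J$, this gives
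\begin{equation*}
\mathsf g_l*\nu_t(z)-\mathsf g_l*p_{t_0,t}*\nu_{t_0}(z)=\frac12\sum_{i,j}\int_0^tp_{s,t}*\partial_{ij}f_{ij}(s,\cdot)(z)\,ds .
\end{equation*}
By the differentiation theorem for measures, $\mathsf g_l*\nu_t\to q_t$ almost everywhere for each $t$; this also provides a jointly Borel version of $q$. The first claim now follows from \eqref{E:CZ} and Fatou's lemma. The second follows from \eqref{E:MN}, since $|HH^\top-\Gamma\Gamma^\top|\le2|\Gamma||H-\Gamma|+|H-\Gamma|^2$ and $\eta\le1$.
\end{proof}

Let $\mu_t$ be the law of $M_t$, and let $\gamma_t\triangleq p_{0,t}$, which we identify with the law of $N_t$. We write $\|\nu\|_\TV$ for the total mass of $|\nu|$.

\begin{lem}\label{L:compare}
We have $\int_\Lambda\|\mu_t-\gamma_t\|_\TV\,dt\le C\eta^{1/4}$. For $\rho\ge1$, a Borel set $S\subset\Lambda\times\BR^n$, and a Borel function $f:\Lambda\times\BR^n\to[0,1]$,
\begin{align}
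\int_\Lambda\BP\left((t,M_t)\in S\right)dt&\le C\left(\eta^{1/4}+\Leb(S\cap Q_\rho)+\rho^{-1}\right),\label{E:above}\\
\int_{Q_\rho}f(t,z)\,dz\,dt&\le C_\rho\Big(\eta+\BE\int_\Lambda f(t,M_t)\,dt\Big).\label{E:below}
\end{align}
\end{lem}

\begin{proof}
Take $\xi=1$ and $t_0=0$ in Lemma \ref{L:density}, so that $\nu_t=\mu_t$. The set $\{|q-\gamma|>\lambda\}\subset\Lambda\times\BR^n$ then has measure at most $C\eta/\lambda$. With $\lambda=\frac12\inf_{Q_\rho}\gamma\ge c_\rho$, we find that $q\ge c_\rho$ on $Q_\rho$ outside a set of measure at most $C_\rho\eta$. Since $\mu_t\ge q_t\,dz$, this gives \eqref{E:below}.

Both $\mu_t$ and $\gamma_t$ have mass one, so $\|\mu_t-\gamma_t\|_\TV=2\int(\gamma_t-q_t)^+dz$. For $t\in\Lambda$, we have $\gamma_t\le C$ and $\int_{|z|>\rho}\gamma_t\,dz\le C\rho^{-n}$. Hence
\begin{equation*}
\int_\Lambda\int(\gamma_t-q_t)^+\,dz\,dt\le C\left(\rho^{-n}+\lambda\rho^n+\eta/\lambda\right).
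\end{equation*}
The choice $\lambda=\eta^{1/2}$, $\rho^n=\eta^{-1/4}$ proves the first claim. Together with the same two bounds on $\gamma_t$, it implies \eqref{E:above}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:volume}]
Let $\varphi(z)\triangleq\min\{1,(\rho+2-|z|)^+\}$, and for $y\in\mathcal O_t$ put
\begin{equation*}
\mathsf w(t,y)\triangleq\frac{\varphi(\Phi(t)^{-1}y)}{|\det(\Phi(t)\nabla\psi(t,y))|}.
\end{equation*}
The area formula \cite[\S3.3]{EG92}, applied to the Lipschitz map $\psi(t,\cdot)$, gives
\begin{equation}\label{E:area}
\int_{\BR^n}\ \sum_{y\in\mathcal O_t:\,\psi(t,y)=z}\mathsf w(t,y)\,dz
=\int_{\mathcal O_t}\frac{\varphi(\Phi(t)^{-1}y)}{|\det\Phi(t)|}\,dy\le\int_{\BR^n}\varphi(z)\,dz .
\end{equation}
Define $d^*(t,z)\triangleq\min\{c_0,\inf\{d(t,y):\psi(t,y)=z\}\}$, where $\inf\emptyset=\infty$. The set $\mathcal D$ and the sets $\{d^*<s\}$, $s\le c_0$, are continuous images of countable unions of compact sets, so $\mathcal D$ and $d^*$ are Borel. We claim that, for $(t,z)\in\Lambda\times\BR^n$,
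\begin{equation}\label{E:pointwise}
\sum_{y\in\mathcal O_t:\,\psi(t,y)=z}\mathsf w(t,y)\ \ge\ \frac{\varphi(z)}{|\det\sigma(t)|}-C\,d^*(t,z)\ind_{Q_{\rho+2}}(t,z)+c\,\ind_{\mathcal D\cap Q_\rho}(t,z).
\end{equation}
If $|z|>\rho+2$, the right-hand side vanishes, so let $|z|\le\rho+2$. If the sum is empty, then $d^*=c_0$ and $(t,z)\notin\mathcal D$, and the right-hand side is nonpositive for large $C$. Otherwise, since $\varphi$ is $1$-Lipschitz and $\Phi\Gamma=\sigma$, each term of the sum satisfies
\begin{equation*}
\mathsf w(t,y)\ge\varphi(z)/|\det\sigma(t)|-C\,d(t,y).
\end{equation*}
We use this for one preimage $y$, with $d(t,y)$ arbitrarily close to $d^*(t,z)$. If $(t,z)\in\mathcal D\cap Q_\rho$, there is another preimage $y'\in\mathcal O_t$. It satisfies $|\Phi(t)^{-1}y'|\le\rho+1$, and therefore $\mathsf w(t,y')\ge c$. This proves \eqref{E:pointwise}.

Since $d^*(t,M_t)\le d(t,Y_t)$, the estimates \eqref{E:below} and \eqref{E:d} give $\int_{Q_{\rho+2}}d^*\le C_\rho\eta$. Now integrate \eqref{E:pointwise} over $\Lambda\times\BR^n$, use \eqref{E:area}, and divide by $\int\varphi\,dz$.
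\end{proof}

In the next three proofs, we take $\Lambda=[T/3,2T/3]$.

\begin{proof}[Proof of Theorem \ref{T:affine}]
The upper bound is \eqref{E:upper1}. If $b$ is affine, then $H$ is deterministic and, since $\BE M_t=0$, we have $M_t=H_t\bar Y_t$ with $\bar Y\triangleq Y-\BE Y$. Hence
\begin{equation*}
(H_t\Phi(t)-I)N_t=H_t(Z_t-\bar Y_t)+(M_t-N_t),\qquad\|Z-\bar Y\|\le\eta .
\end{equation*}
Let $\Lambda'\triangleq\{t\in\Lambda:|H_t-\Gamma(t)|\le1\}$. On this set $|H_t|\le C$, so $\Cov(N_t)\ge cI$ and \eqref{E:MN} give $\int_{\Lambda'}|H_t-\Phi(t)^{-1}|^2dt\le C\eta^2$. By \eqref{E:MN} again, $H$ is within $C\eta$ of $\Phi^{-1}\sigma$ in $L^2(\Lambda)$, and $\Lambda\setminus\Lambda'$ has measure at most $C\eta^2$. It follows that
\begin{equation*}
\int_\Lambda|\sigma(t)-I|^2\,dt\le C\eta^2 .
\end{equation*}
For $\sigma=\sigma_\delta$ and small $\delta$, the left-hand side is at least $c\delta^2$, by \eqref{E:sigma} and $G\neq0$. Thus $\|Y-Z\|\ge c\delta$. Since $\|X-Z\|\le C\delta^{3/2}$, the theorem follows.
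\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}(ii)]
The upper bound is \eqref{E:upper1}. If $\tr G<0$, then \eqref{E:sigma} gives
\begin{equation*}
\int_\Lambda\left(\frac1{|\det\sigma_\delta(t)|}-1\right)dt=\tfrac12|\Lambda|\,|\tr G|\,\delta+O(\delta^2).
\end{equation*}
By Proposition \ref{P:volume} with $\rho=1$, we have $\|Y^b-Z\|\ge c\delta$ for small $\delta$ and every $b\in C_c^\infty$. Lemma \ref{L:smooth} extends this to every regular $b$, and $\|X-Z\|\le C\delta^{3/2}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:gap}]
If $0<|\det\sigma|<1$, Proposition \ref{P:volume} with $\Phi=I$ bounds $\eta$ away from zero, uniformly in $b\in C_c^\infty$. By Lemma \ref{L:smooth}, the infimum is positive.

For the other cases, take $A=0$ and $B=I$ in Section \ref{S:Upper}. If $\det\sigma\ge1$, then $\sigma$ is the product of $\mathrm{diag}(\det\sigma,1,\dots,1)$ and finitely many elementary shear matrices. Each factor has the form $I+uv^\top$ with $u\cdot v\ge0$, so Proposition \ref{P:corrugation} gives $\sigma W\in\cl(\sigma)\subset\cl(I)$.

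If $\det\sigma=0$, let $\Pi$ be the orthogonal projection onto $\ran\sigma$. Let $\tilde\sigma$ agree with $\sigma$ on $(\ker\sigma)^\perp$ and map $\ker\sigma$ isomorphically onto $(\ran\sigma)^\perp$. Rescaling the image of one basis vector of $\ker\sigma$, we can arrange that $\det\tilde\sigma=1$. The solution of $dU_t=-k(I-\Pi)U_t\,dt+\tilde\sigma\,dW_t$, $U_0=0$, belongs to $\cl(\tilde\sigma)\subset\cl(I)$. It satisfies $\Pi U=\sigma W$, and $\|(I-\Pi)U\|\to0$ as $k\to\infty$.
\end{proof}

\section{Lower Bounds: Loss of Memory}\label{S:Memory}

It remains to show that no approximation reproduces any part of the ripple. The next proposition says that the present state of an accurate approximation carries asymptotically no information about the noise received since the last sample. We keep the notation of Section \ref{S:Volume}, with $Z$ given by \eqref{E:Z}, and usually suppress the dependence on $\delta$.

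\begin{pro}\label{P:forget}
For each small $\delta$, let $Y=Y^b$ with $b\in C_c^\infty$ depending on $\delta$, and suppose that $\|Y-Z\|\le\eta=o(\sqrt\delta)$. Let $g=g^\delta$ be real Borel functions with $\sup_\delta\BE\int_\Lambda g(t,Y_t)^2dt<\infty$. If $\xi_t$ is a coordinate of $\Delta_t/\sqrt\delta$, then
\begin{equation*}
\lim_{\delta\searrow0}\BE\int_\Lambda\xi_t\,g(t,Y_t)\,dt=0 .
\end{equation*}
\end{pro}

\begin{proof}
Since $\BE\xi_t^4\le3$, the inequalities of H\"older and Chebyshev show that the set $\{|g|>l\}$ contributes $O(l^{-1/2})$, uniformly in $\delta$. We may therefore assume that $|g|\le1$.

\textit{Step 1: $M_t$ essentially determines $Y_t$.} Since $\det\sigma_\delta=1+O(\delta)$, Proposition \ref{P:volume} gives $\Leb(\mathcal D\cap Q_\rho)\le C_\rho(\eta+\delta)\to0$ for each $\rho$. Let
\begin{equation*}
\mathcal U\triangleq\{(t,y)\in\Lambda\times\BR^n:y\in\mathcal O_t,\ (t,\psi(t,y))\notin\mathcal D\}.
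\end{equation*}
By \eqref{E:d} and \eqref{E:above}, we have $\int_\Lambda\BP((t,Y_t)\notin\mathcal U)\,dt\to0$. The continuous map $(t,y)\mapsto(t,\psi(t,y))$ is injective on the Borel set $\mathcal U$, so its image and its inverse are Borel by the Lusin--Souslin theorem. Hence there is a Borel function $\tilde g$, with $|\tilde g|\le1$, such that $g(t,y)=\tilde g(t,\psi(t,y))$ on $\mathcal U$. By the Cauchy--Schwarz inequality, it suffices to prove that
\begin{equation}\label{E:goal}
\BE\int_\Lambda\xi_t\,\tilde g(t,M_t)\,dt\to0 .
\end{equation}

\textit{Step 2: freezing the noise variable.} Fix an integer $k\ge1$. Put $t_j\triangleq j\delta/k$, and consider those intervals $J_j\triangleq[t_j,t_{j+1})$ that lie in $\Lambda$. Their union $\Lambda_\delta$ covers $\Lambda$ up to a set of measure at most $2\delta$. For $t\in J_j$, define
\begin{equation*}
\hat\xi_j\triangleq\xi_{t_j}\ind_{\{|\xi_{t_j}|\le k\}},\qquad
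\nu_t\triangleq\BE\big[\hat\xi_j\ind_{\{M_t\in\cdot\}}\big],\qquad
\bar q_t\triangleq p_{t_j,t}*\nu_{t_j}.
\end{equation*}
Each $J_j$ lies within one sampling interval, so $\BE|\xi_t-\xi_{t_j}|\le k^{-1/2}$. Also $\BE|\xi_{t_j}-\hat\xi_j|\le1/k$. Therefore
\begin{equation}\label{E:freeze}
\Big|\BE\int_\Lambda\xi_t\,\tilde g(t,M_t)\,dt\Big|\le2\delta+\frac{2T}{\sqrt k}+\int_{\Lambda_\delta}\|\nu_t\|_\TV\,dt .
\end{equation}

\textit{Step 3: comparison of $\nu_t$ with $\bar q_t$.} Let $q_t$ be the density of the absolutely continuous part of $\nu_t$. Apply Lemma \ref{L:density} to $\hat\xi_j/k$ on each $J_j$, and sum over $j$. This shows that
\begin{equation*}
S\triangleq\{(t,z)\in\Lambda_\delta\times\BR^n:|q_t(z)-\bar q_t(z)|>k\sqrt\eta\}\qquad\text{satisfies}\qquad\Leb(S)\le C\sqrt\eta .
\end{equation*}
We have $|\nu_t|\le k\mu_t$, and the singular part of $\mu_t$ has mass at most $\|\mu_t-\gamma_t\|_\TV$. Thus, for $\rho\ge1$,
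\begin{equation*}
\|\nu_t\|_\TV\le k\|\mu_t-\gamma_t\|_\TV+k\,\BP\big((t,M_t)\in S\text{ or }|M_t|>\rho\big)+Ck\sqrt\eta\,\rho^n+\|\bar q_t\|_{L^1}.
\end{equation*}
Integrate over $\Lambda_\delta$ and use Lemma \ref{L:compare}. Letting first $\delta\searrow0$ and then $\rho\to\infty$, we obtain
\begin{equation}\label{E:nubar}
\limsup_{\delta\searrow0}\int_{\Lambda_\delta}\|\nu_t\|_\TV\,dt\le\limsup_{\delta\searrow0}\int_{\Lambda_\delta}\|\bar q_t\|_{L^1}\,dt .
\end{equation}

\textit{Step 4: a Gaussian calculation.} In $\bar q_t(z)=\BE[\hat\xi_j\,p_{t_j,t}(z-M_{t_j})]$, replace $M_{t_j}$ by $N_{t_j}$. Using $\|\nabla p_{t_j,t}\|_{L^1}\le C(t-t_j)^{-1/2}$ and \eqref{E:MN}, we get
\begin{equation*}
\|\bar q_t\|_{L^1}\le\frac{Ck\eta}{\sqrt{t-t_j}}+\BE\big|\BE[\hat\xi_j\mid N_{t_j}]\big|\le\frac{Ck\eta}{\sqrt{t-t_j}}+\frac1k+\BE\big|\BE[\xi_{t_j}\mid N_{t_j}]\big| .
\end{equation*}
The pair $(\xi_{t_j},N_{t_j})$ is centered Gaussian, with $|\Cov(\xi_{t_j},N_{t_j})|\le C\sqrt\delta$ and $\Cov(N_{t_j})\ge cI$. The last term is thus at most $C\sqrt\delta$, and
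\begin{equation*}
\int_{\Lambda_\delta}\|\bar q_t\|_{L^1}\,dt\le Ck^{3/2}\frac\eta{\sqrt\delta}+\frac Tk+C\sqrt\delta .
\end{equation*}
By \eqref{E:nubar}, the upper limit of the left-hand side of \eqref{E:freeze} is at most $3T/\sqrt k$. Since $k$ is arbitrary, \eqref{E:goal} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}(i)]
In view of \eqref{E:upper2}, only the lower bound on $\eall$ remains. By Lemma \ref{L:smooth}, for each $\delta$ there is $b\in C_c^\infty$ such that $Y=Y^b$ satisfies $\|X-Y\|\le\eall(1,\delta)+\delta^2$. By \eqref{E:upper2} and Proposition \ref{P:ripple}, we may take $\eta=C\delta^{3/2}$. Fix a window $\Lambda$. Proposition \ref{P:ripple} gives
\begin{equation}\label{E:split}
\langle R,Y-X\rangle_\Lambda=\|R\|_\Lambda^2+\langle R,Y-\Phi M\rangle_\Lambda+\langle R,\Phi(M-N)\rangle_\Lambda+O(\delta^{7/2}).
\end{equation}
The second term on the right equals
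\begin{equation*}
\delta^3\,\BE\int_\Lambda\frac{\Delta_t}{\sqrt\delta}\cdot g(t,Y_t)\,dt,\qquad\text{where}\quad g(t,y)\triangleq\delta^{-5/2}h(t)\,G^\top\big(y-\Phi(t)\psi(t,y)\big).
\end{equation*}
By \eqref{E:MN}, $\BE\int_\Lambda|g(t,Y_t)|^2dt\le C$. Proposition \ref{P:forget}, applied to each coordinate, shows that this term is $o(\delta^3)$.

In the third term, we may subtract $(M-N)_{\pi_\delta(t)}$ from $(M-N)_t$, because $\BE[R_t\mid\filt_{\pi_\delta(t)}]=0$. Its absolute value is therefore at most
\begin{equation*}
C\|R\|_\Lambda\Big(\int_\Lambda\BE\int_{\pi_\delta(t)}^t|H_s-\Gamma(s)|_F^2\,ds\,dt\Big)^{1/2}\le C\delta^{3/2}\sqrt\delta\,\eta=O(\delta^{7/2}).
\end{equation*}
Now \eqref{E:split} gives $\|R\|_\Lambda\|Y-X\|\ge\|R\|_\Lambda^2-o(\delta^3)$. By \eqref{E:Rnorm},
\begin{equation*}
\liminf_{\delta\searrow0}\delta^{-3/2}\,\eall(1,\delta)\ge\sqrt{|\Lambda|/12}\;|G|_F .
\end{equation*}
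Letting $\Lambda$ increase to $(0,T)$ completes the proof.
\end{proof}

\section{Examples}\label{S:Example}

A linear quadratic regulator has gain $K=\mathsf R^{-1}B^\top\mathsf P$, where the control weight $\mathsf R$ is positive definite and the solution $\mathsf P$ of the Riccati equation is positive semidefinite. Hence
\begin{equation*}
\tr(BK)=\tr\big(\mathsf R^{-1/2}B^\top\mathsf PB\,\mathsf R^{-1/2}\big)\ge0,
\end{equation*}
and Theorem \ref{T:main}(i) applies whenever $BK\ne0$. For the linearized inverted pendulum considered in \cite{DP20},
\begin{equation*}
A=\begin{bmatrix}0&1\\0.5&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad K\approx\begin{bmatrix}1.618&2.058\end{bmatrix},\qquad T=8,
\end{equation*}
with no measurement noise, the constant $\sqrt{T/12}\,|BK|_F$ is approximately $2.14$. When $\delta$ is proportional to $\eps$, the least error is of order $\eps^{5/2}$, while the least error over affine drifts is of order $\eps^2$.

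The order is not determined by the ideal closed loop. The scalar systems $(A,B,K)=(1,1,2)$ and $(A,B,K)=(-2,1,-1)$ both have $A-BK=-1$. The least error is asymptotic to $\sqrt{T/3}\,\eps\delta^{3/2}$ for the first, and is of order $\eps\delta$ for the second.

\section{Conclusions}\label{S:Conclusions}

We have determined the order of the $L^2$ distance, on a fixed time interval, from a linear sample-and-hold loop with $BK\ne0$ to the diffusions with regular drift and the same additive noise. It is $\eps\delta$ if $\tr(BK)<0$, and $\eps\delta^{3/2}$, with an explicit constant, otherwise. The better order requires a nonlinear drift.

Several questions remain open. We have not found the leading constant when the trace is negative, decided whether the logarithm in Remark \ref{R:sup} is necessary, or treated $\det\sigma\le-1$ in Theorem \ref{T:gap}. Our feedback laws are very large and oscillate rapidly, and it would be interesting to know how the least error depends on a bound on their size. For a nonlinear plant $\dot x=f(x)+g(x)u$ with feedback $u=\kappa(x)$, the role of $BK$ should be played by $-g\,\nabla\kappa$, whose trace may change sign along a trajectory.

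\end{document}
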